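# Cost-Aware Hierarchical Inference: The Optimal Regret Exponent in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Inference (HI), a device either keeps the answer of a small local model or pays to offload the sample. It learns whether the local answer was right only when it offloads. Known low-complexity policies compete with a fixed threshold on one given confidence measure, and this benchmark can be linearly worse than optimal when offloading costs vary. We compete with the policy that knows the accuracy on every sample and responds to every cost. Each sample carries $d$ signals, and the sequence of samples and costs is arbitrary. We introduce *level separability*, a multivariate form of monotone accuracy that covers single-index models with any monotone link, as well as models with no single index. Under this condition, our policy has regret $T^{2/3+o(1)}$ and amortized time polylogarithmic in $T$, up to factors polynomial in the model parameters. Every policy has worst-case regret $\Omega(d^{1/3}T^{2/3})$, even with full feedback and unlimited computation. The guarantee also holds for routing among several models under bandit feedback.

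**Index Terms:** Hierarchical Inference, Online Learning, Apple Tasting, Time-Varying Costs

## I. Introduction

An HI system runs a compact Local-ML model on every sample and forwards some samples to a Remote-ML model. Offloading pays when the probability of a local error exceeds the offloading cost. The device must learn that probability from the samples it offloads.

Chattopadhyay, Sutar, Champati and Moharir [1] showed that structure makes this problem much easier. They assume that accuracy is non-decreasing in a scalar confidence measure with finitely many values, and that costs are i.i.d. Their simple policies have gap-dependent $O(\log T)$ regret against the best fixed threshold.

Two features of deployed systems lie outside that model. First, costs follow channel quality and server load, which a device can often observe before deciding. A fixed threshold is then a weak benchmark. If the accuracy is $1/2$, the confidence is constant and costs alternate between $0$ and $1$, every fixed threshold pays $T/2$, whereas the optimum is $T/4$. Second, a device has many signals, such as entropy, margin, predicted class and embeddings, and does not know how to combine them. This leads to our question: *is there a form of monotonicity under which an efficient policy attains the optimal regret rate against the fully informed policy, with many signals and arbitrary costs?*

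### A. Our Contributions

*Modeling Contribution.* We require that any two accuracy levels be separated by a linear function that stays bounded between them. Different levels may use different directions. This covers the monotone model of [1] with quantized confidences, all monotone single-index models on quantized features, votes among several confidence measures, and binary regression quantiles with bounded heteroscedasticity.

*Algorithmic and Analytical Contributions.*

- Our policy, HI-Audit, has regret $T^{2/3+o(1)}$ for every sequence of samples and costs. It needs no smoothness or distributional assumption, and it tolerates exponentially small margins.
- Its amortized time per sample is quadratic in $d$ and polylogarithmic in $T$.
- The exponent $2/3$ is optimal even with full feedback and unlimited computation.
- The guarantee extends to several models with unrelated accuracy functions under bandit feedback.

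The main idea concerns exploration. Estimating the accuracy to within $\varepsilon$ everywhere takes about $\varepsilon^{-3}$ labels, which is too many. We arrange the estimator as a tree and run only a small random part of it. That part finds counterexamples to a halfspace, and the halfspace makes the decisions on all samples. About $\varepsilon^{-2}$ labels then suffice.

### B. Related Work

Online threshold learning for HI was studied in [1]–[3], and was extended to several layers in [4]. Deferral to congested experts is studied in [5]. The feedback is that of apple tasting [6], for which general regret bounds use exponential weights over a large set of experts [7].

The standard efficient approach converts a cumulative squared estimation error $S$ into regret of order $\sqrt{TS}$ [8]. For one scalar confidence, online isotonic regression [9] puts the exponent $2/3$ within reach of this approach, at a per-sample cost polynomial in $T$. We claim no novelty for that exponent in the scalar case.

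With an unknown index, efficient regression methods [10]–[13] rely on Lipschitz links. The squared-error rate $n^{-1/3}$ of [12] corresponds to regret $T^{5/6}$. Even a rate of $n^{-1/2}$ would give only $T^{3/4}$, and statistical-query lower bounds [14] suggest that efficient regression cannot beat that rate. Balancing uniform exploration against the optimal absolute error $n^{-1/3}$ also gives $T^{3/4}$. Recent work on single-index bandits [15]–[17] builds on estimating an index from random contexts. Here the arrivals are adversarial and there may be no index.

We use several established tools: defensive forecasting [18], multicalibration [19] and the related use of calibration for single-index models [20], mixture martingales [21], outlier removal [22], the ellipsoid learner [23], and layered elimination [24]. Training a halfspace from an improper predictor appears in [25]. To our knowledge, the separability condition, the randomly evaluated tree and the resulting guarantee are new.

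## II. Setting

### A. Inference Task

In slot $t$ the device sees a signal vector $x_t\in X\subseteq\{x\in\mathbb R^d:\|x\|\le1\}$, where $d\ge2$. There are $J\ge2$ actions. The outcome $y_{t,a}\in\{0,1\}$ indicates whether action $a$ gives a correct inference. Its mean is $f_a(x_t)$, where $f_a$ is unknown. Outcome vectors are independent across slots.

**Definition 1.** Let $\chi\ge1$ and let $B\ge1$ be an integer. A function $f:X\to[0,1]$ is *$(\chi,B)$-level separable* if, for all real $c,c'$ with $c'-c\ge1/T$, some $u(x)=\langle\theta,x\rangle$ with $\|\theta\|\le2^B$ satisfies

$$u(x)\le-1\ \text{ if } f(x)\le c,\qquad u(x)\ge1\ \text{ if } f(x)\ge c',\qquad |u(x)|\le\chi\ \text{ otherwise.}$$

**Assumption 1.** Every $f_a$ is $(\chi,B)$-level separable, with $\chi$ and $B$ known.

**Proposition 1.** The following models are level separable. The functions $g,g_i$ are arbitrary non-decreasing maps into $[0,1]$, and a $q$-bit number is a multiple of $2^{-q}$ in $[-1,1]$.

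(a) *Single index.* Let $f=g(\langle\theta_0,z\rangle)$ and $x=(1,z)/\sqrt d$, where $z$ has $q$-bit coordinates. Then $\chi=1$ and $B=O(d(q+\log d))$. The case $d=2$ is the accuracy model of [1].

(b) *One curve per group.* A sample from group $i\in\{1,\dots,s\}$ with $q$-bit confidence $\phi$ has $f=g_i(\phi)$ and $x=e_i\otimes(1,\phi)/\sqrt2$. Then $d=2s$, $\chi=1$ and $B=O(q+\log s)$.

(c) *Votes.* Let $f$ be the $r$-th largest of $g_1(\phi_1),\dots,g_s(\phi_s)$ for $q$-bit confidences $\phi_i$. A feature map independent of the $g_i$ gives $d=O(s^3q^3)$, $\chi=4s$ and $B=O(\log 2sq)$.

(d) *Binary regression quantiles* [26]. Let $y=\mathbb 1\{\langle\theta(\tau),x\rangle\ge0\}$ with $\tau$ uniform on $[0,1]$. Here $\theta(\cdot)$ is continuous, $\|\theta(\tau)\|\le1$, and $\langle\theta(\tau),x\rangle$ is non-increasing in $\tau$. Let $x$ have a constant coordinate of size at least $2^{-B}$. Suppose that whenever $c'-c\ge1/T$ there is $\sigma\ge2^{1-B}$ with $\langle\theta(c)-\theta(c'),x\rangle\in[\sigma,\chi\sigma]$ for all $x$. Then $f$ is $(\chi,B)$-level separable.

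**Remark 1.** Requiring separation only for levels in $[\eta,1-\eta]$ would admit halfspaces with Massart noise. Approaching the optimal error for those is hard under subexponential Learning with Errors [27].

### B. Algorithmic Challenge and Cost Model

The device sees costs $\Gamma_{t,a}\in[0,1]$, chooses an action $a_t$, and pays $\Gamma_{t,a_t}+1-y_{t,a_t}$. Each action reveals a known set of outcomes.

**Assumption 2.** For any distinct actions $a,a'$, at least one of the two reveals $y_{t,a}$.

HI is the case $J=2$. Accepting has $\Gamma_{t,a}=0$ and reveals nothing. Offloading is always correct and reveals both outcomes. Its constant accuracy function is level separable whenever the local one is, because Definition 1 with $c'\le0$ supplies a function $u\ge1$. Bandit feedback also satisfies Assumption 2.

**Remark 2.** In HI, the offloading cost may also include a hidden i.i.d. part $\Gamma'_t\in[0,1]$ that is revealed on offloading, as in [1]. Replace the local outcome by a Bernoulli$((y_t+\Gamma_t')/2)$ draw and the visible cost by $(1+\Gamma_t)/2$. This preserves separability and halves the regret of every decision.

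### C. Arrival Process and Performance Metric

The sequence of signals and costs is arbitrary and fixed in advance, like the adversarial arrivals of [1]. Stochastic arrivals follow by conditioning. With $\mu_{t,a}=\Gamma_{t,a}+1-f_a(x_t)$, the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\mu_{t,a_t}-\min_a\mu_{t,a}\Big).$$

The horizon is known. For the upper bound we round it up, also in Definition 1, so that $T=2^H\ge128$.

## III. Our Policy: HI-Audit

The policy is built from routers, auditors and classifiers. Each belongs to one action, so we write $f_t$ for its accuracy and $y_t$ for its outcome. The parameters are

$$\begin{aligned}
&L=\lceil\log_2(1+4^BT)\rceil,\quad \ell=10H,\quad P=10^6\chi^3d^2L^3H,\quad \varepsilon=(JP/T)^{1/3},\\
&\kappa=4(H+16),\quad R=\big\lceil2^{\sqrt{H\log_2\kappa}}\big\rceil,\quad K=\kappa R,\\
&M=2d(d+1)(B+2)+1,\quad Z=52M,\quad N=2\ell M,\quad A=6NZR^3\ell^2 .
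\end{aligned}$$

Note that $L\ge H+3$ and $R\ge\kappa\ge92$. We assume $A\varepsilon\le1$, since otherwise the regret bound is trivial.

### A. Router

A router splits a stream into groups of nearly constant accuracy. It is given a budget $b$ and a partition of $[0,1]$ into intervals called *pieces*. Each piece has a width $w\le1$ that is at least its length and satisfies $wb\ge JP$.

The router gives each sample a forecast $p_t\in\{0,1/T,\dots,1\}$ and sends it to the open *child* of the piece containing $p_t$. A child $v$ inherits the width $w_v$ and midpoint $c_v$ of its piece. It closes after $\lfloor b/w_v\rfloor$ samples, and new children are opened when needed. The router then requests $y_t$ with probability

$$\rho_v=P/(w_vb)\le1/J .$$

It uses only the outcomes that it requested.

*Filters.* Each child cuts its piece into $G=\lceil2\chi(H+1)\rceil$ equal bins. Each bin has stages $j=H,\dots,0$, and each stage is a chain of $L$ filters. A filter in stage $j$ holds a matrix $U$, initially $4^{-B}I$. If $x^\top U^{-1}x>2^{-j}$, the filter rejects $x$ and adds $xx^\top$ to $U$. Otherwise it passes $x$ on.

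A requested sample enters stage $H$ of the bin containing $p_t$. It moves to stage $j-1$ when it is rejected in stage $j$. It stops after passing a whole chain or being rejected in stage $0$. A *cell* is the set of samples passed by one filter.

*Forecasts.* For a cell $S$ define

$$V_S=4^{-B}I+\sum_{t\in S}x_tx_t^\top,\qquad W_S=\frac{\exp\big(\tfrac12\|\sum_{t\in S}(y_t-p_t)x_t\|^2_{V_S^{-1}}\big)}{\sqrt{\det(4^BV_S)}} .$$

Let $W$ be the sum of $W_S$ over all cells that could ever be used. An empty cell contributes $1$. Let $F(p,y)$ be the expected change in $W$, over the request coin, if the current sample has forecast $p$ and outcome $y$. Put $D(p)=F(p,1)-F(p,0)$.

If $D(0)\le0$, forecast $0$. Otherwise, if $D(1)\ge0$, forecast $1$. In the remaining case, use bisection to find a grid point with $D(p)>0\ge D(p+1/T)$, and randomize between the two points so that $\mathbb E D(p_t)=0$.

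### B. Auditor

An auditor has a level $c\in[0,1]$, a scale $\Delta\in[A\varepsilon,1]$ and a sign $s\in\{\pm1\}$. It receives at most $n=\Delta T$ samples and looks for one that contradicts the claim $s(f_t-c)\ge0$.

It maintains a tree of depth $k=\lfloor\log_R(\Delta/\varepsilon)\rfloor$ with budgets $b_i=\Delta n/R^{2i}$. The root has center $c$ and width $\Delta$. A node $v$ at depth $i<k$ creates its children using a router with budget $b_{i+1}$. The pieces are formed as follows:

- Cut $[c_v-w_v,c_v+w_v]$ into $2R$ equal parts.
- For each $j\ge0$, cut each of the two intervals at distance between $2^jw_v$ and $2^{j+1}w_v$ from $c_v$ into $R$ equal parts.
- Intersect the parts with $[0,1]$, keeping their original lengths as widths.

Number siblings in order of creation, so that each node has an address. At the start, the auditor *marks* each address in $\{1,\dots,K\}^i$, for $i<k$, independently with probability

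$$q_i=\min\{1,\ b_i/(\varepsilon n)\}.$$

**A node runs its router only if its address, or an extension of it, is marked.** A sample that reaches any other node goes no further.

A node $v$ at depth $i$ that has received $m_v$ samples is *alarmed* if

$$m_v\,s(c-c_v)\ge Zb_i .$$

When a child of a running node becomes alarmed, the auditor returns a uniformly random sample of that child.

### C. Classifier

A classifier has a level $c$ and a scale $\Delta$. It outputs a sign $s_t$ for each sample and incurs the *loss* $(s_t(c-f_t))_+$.

It keeps an ellipsoid, initially the ball of radius $2^{B+1}$ about the origin. If the center is $\hat\theta$, it outputs $+1$ when $\langle\hat\theta,x_t\rangle\ge0$ and $-1$ otherwise.

The classifier works in epochs. Each epoch has two fresh auditors, one per sign, and sample $t$ goes to the auditor with sign $s_t$. The epoch ends when an auditor, with sign $s$ say, returns a sample $x$. The ellipsoid is then replaced by the smallest one containing its half $\{\theta:s\langle\theta-\hat\theta,x\rangle\le0\}$. After every $M$ cuts the ellipsoid is reset. After $N$ cuts, auditing stops.

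### D. The Policy

A *layer-$r$ unit* belongs to an action and a dyadic interval of length $\Delta_r=2^{-r}$. It has three classifiers of scale $\Delta_r$, at the two endpoints and the midpoint. It closes after $\Delta_rT$ samples.

Each action has one layer-0 unit. Each unit keeps its own open layer-$(r+1)$ successor for each half of its interval, opening a new one when needed. Let $r^*$ be the largest $r$ with $\Delta_r\ge A\varepsilon$.

**Algorithm 1: HI-Audit, slot $t$**

1. Let $\mathcal A$ contain all actions, each unfrozen and with $I_a=[0,1]$.
2. For $r=0,\dots,r^*$:
   - For each unfrozen $a\in\mathcal A$, let $\hat f_a$ be the midpoint of $I_a$.
   - Remove the actions whose value $\Gamma_{t,a}+1-\hat f_a$ exceeds the minimum over $\mathcal A$ by more than $\Delta_r$. Call the remaining set $\mathcal A_r$. If $|\mathcal A_r|=1$, go to step 3.
   - For each unfrozen $a\in\mathcal A_r$, give $x_t$ to all three classifiers of its current unit. If the left one outputs $-1$, freeze $\hat f_a$ at the left endpoint. Otherwise, if the right one outputs $+1$, freeze $\hat f_a$ at the right endpoint. Otherwise, replace $I_a$ by its upper half if the middle one outputs $+1$ and by its lower half if not, and move to the corresponding successor.
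3. Draw an action $\nu_t$ uniformly. Each router of action $\nu_t$ that handled $x_t$ makes its request with probability $J\rho_v$. Other routers make none.
4. If there is a request, pick one, made in layer $r$ say, and play an action of $\mathcal A_r$ that reveals $y_{t,\nu_t}$. Otherwise play any action of $\mathcal A$.
5. Update the routers and process alarms.

In step 4 we have $\nu_t\in\mathcal A_r$ and $|\mathcal A_r|\ge2$. By Assumption 2, every request is served.

## IV. Analytical Results and Discussion

**Theorem 1 (Adversarial Arrivals and Costs).** Under Assumptions 1 and 2, for every sequence of signals and costs, HI-Audit satisfies

$$\mathrm{Reg}(T)\le J^{4/3}\chi\,d^5B^3\;T^{2/3}\exp\!\big(C\sqrt{\log T\,\log\log T}\big),$$

where $C$ is an absolute constant. It uses $O(Jd^2(B+\log T)\log^4T)$ real-arithmetic operations per sample, amortized.

The bound is polynomial in $B$, which is the logarithm of the inverse margin. For single-index models it is polynomial in the dimension and the bit length, for every monotone link.

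**Theorem 2 (Lower Bound on Regret).** Let $d$ be even and $T\ge4d$. For every HI policy, even one that sees all outcomes after each slot, there is an instance with $\chi=1$ and $B=O(\log T)$ on which

$$\mathrm{Reg}(T)\ge d^{1/3}T^{2/3}/125 .$$

Thus neither one-sided feedback nor computational efficiency changes the minimax exponent. For $d=2$, the hard instance has the scalar monotone accuracy of [1]. This is consistent with their logarithmic bound, which fixes the confidence set and the gaps as $T$ grows.

## V. Proof Outlines

Complete proofs are in Appendix A.

### A. Proof of Theorem 1

The forecasting rule makes the residuals in every cell nearly uncorrelated with all linear functions. The filters prevent a few large values of a linear function from dominating this test. By level separability, a bin that passes the test has nearly constant accuracy. Consequently, a depth-$i$ node has total deviation $O(b_i)$ from its center.

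Next, the loss of a false claim lies either in leaves that are not alarmed or in parents of alarmed nodes. The leaves carry little loss. A parent at depth $i$ carries loss $O(Zb_i)$ and is marked with probability proportional to $b_i$. A large loss therefore triggers an alarm. The same probabilities keep the number of requests near $\varepsilon^{-2}$.

Each alarm probably yields a true counterexample, so there are few epochs. Finally, a layer has about $1/\Delta$ units and a request in it costs about $\Delta$. Each layer contributes about $\varepsilon T+\varepsilon^{-2}$, which is of order $T^{2/3}$.

### B. Proof of Theorem 2

We use monotone curves with about $(T/d)^{1/3}$ steps. Each step arrives with a cost that nearly ties the two actions, and it occurs too rarely for the tie to be resolved.

## VI. Conclusions

Level separability lets an efficient policy compete with the fully informed, cost-aware policy at the optimal exponent. Several questions remain. We have not removed the $T^{o(1)}$ factor or matched the dependence on $d$. The constants are too large for direct deployment, and we report no experiments. The analysis also requires that arrivals and costs do not react to the policy's decisions.

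## References

[1] S. Chattopadhyay, V. Sutar, J. P. Champati, S. Moharir, "Low-regret and low-complexity learning for hierarchical inference," arXiv:2508.08985.

[2] V. N. Moothedath, J. P. Champati, J. Gross, "Getting the best out of both worlds: Algorithms for hierarchical inference at the edge," *IEEE TMLCN*, 2024.

[3] G. Al-Atat, P. Datta, S. Moharir, J. P. Champati, "Regret bounds for online learning for hierarchical inference," *MobiHoc*, 2024.

[4] H. Zhang et al., "Online learning for multi-layer hierarchical inference under partial and policy-dependent feedback," arXiv:2603.04247.

[5] V. Saketos et al., "To defer or not to defer? Online learning with LLMs and congested experts," arXiv:2610.15128.

[6] D. Helmbold, N. Littlestone, P. Long, "Apple tasting," *Information and Computation*, 2000.

[7] V. Raman, U. Subedi, A. Raman, A. Tewari, "Apple tasting: Combinatorial dimensions and minimax rates," arXiv:2310.19064.

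[8] D. Foster, A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

[9] W. Kotłowski, W. Koolen, A. Malek, "Online isotonic regression," *COLT*, 2016.

[10] A. Kalai, "Learning monotonic linear functions," *COLT*, 2004.

[11] A. Kalai, R. Sastry, "The Isotron algorithm: High-dimensional isotonic regression," *COLT*, 2009.

[12] S. Kakade, A. Kalai, V. Kanade, O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," *NeurIPS*, 2011.

[13] L. Hu, K. Tian, C. Yang, "Omnipredicting single-index models with multi-index models," arXiv:2411.13083.

[14] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis, "Information-computation tradeoffs for learning margin halfspaces with random classification noise," *COLT*, 2023.

[15] W. Ma, T. T. Cai, "Nonparametric bandits with single-index rewards: Optimality and adaptivity," arXiv:2512.24669.

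[16] D. Dey, S. Bhore, A. Ghosh, "Optimal regret for single index bandits," arXiv:2605.09454.

[17] S. Arya, C. S. Ong, "Elicitation and decision geometry in single-index bandits," arXiv:2609.35622.

[18] V. Vovk, A. Takemura, G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[19] U. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," *ICML*, 2018.

[20] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos, "Agnostically learning single-index models using omnipredictors," *NeurIPS*, 2023.

[21] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[22] A. Blum, A. Frieze, R. Kannan, S. Vempala, "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, 1998.

[23] W. Maass, G. Turán, "How fast can a threshold gate learn?," in *Computational Learning Theory and Natural Learning Systems*, 1994.

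[24] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *JMLR*, 2002.

[25] S. Chen, F. Koehler, A. Moitra, M. Yau, "Classification under misspecification: Halfspaces, generalized linear models, and evolvability," *NeurIPS*, 2020.

[26] G. Kordas, "Smoothed binary regression quantiles," *Journal of Applied Econometrics*, 2006.

[27] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," *NeurIPS*, 2022.

## Appendix A

### A. Analysis of the Router

In this subsection the router's stream may depend on the past. Whether sample $t$ reaches the router does not depend on $y_t$ or on the request coins of slot $t$. Put $\beta=8\sqrt{dL}$.

**Lemma 1.** With probability at least $1-2e^{-\ell}$, every cell $S$ and every $u_t=\langle\theta,x_t\rangle$ with $\|\theta\|\le2^B$ satisfy

$$\Big|\sum_{t\in S}(f_t-p_t)u_t\Big|\le\beta\sqrt{Q(S)},\qquad Q(S):=1+\sum_{t\in S}u_t^2 .$$

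*Proof.* Gaussian integration gives

$$W_S=\mathbb E_{\theta\sim\mathcal N(0,4^BI)}\prod_{t\in S}\exp\!\big((y_t-p_t)\langle\theta,x_t\rangle-\tfrac12\langle\theta,x_t\rangle^2\big).$$

By Hoeffding's lemma, $pF(p,1)+(1-p)F(p,0)\le0$. Hence $F(p,y)\le(y-p)D(p)$. Each factor in the product lies in $(0,e^{1/2}]$, so $|D(p)|\le2W$.

In the two endpoint cases of the forecasting rule, $F(p_t,y)\le0$. In the third case, $\mathbb ED(p_t)=0$ gives

$$\mathbb EF(p_t,y)\le\mathbb E[(p-p_t)D(p_t)]\le2W/T .$$

Thus $(1+2/T)^{-t}W$ is a nonnegative supermartingale. At most $(T+1)T(H+1)L\le2T^2L^2$ cells can be used. By Ville's inequality, $W\le2T^2L^2e^{\ell+2}$ throughout, except with probability $e^{-\ell}$.

Since $\det(4^BV_S)\le2^{dL}$, it follows that

$$\Big\|\sum_S(y_t-p_t)x_t\Big\|^2_{V_S^{-1}}\le dL+2\ln(2T^2L^2e^{\ell+2})\le dL+30L\le\beta^2/4 .$$

Replacing $p_t$ by $f_t$ in the residuals makes $W$ itself a supermartingale, so the same bound holds for $y_t-f_t$. Subtract the two sums and apply Cauchy–Schwarz, using $\theta^\top V_S\theta\le Q(S)$. ∎

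**Lemma 2.** On the event of Lemma 1, if a child $v$ has $m$ requested samples, then

$$\sum_{\text{requested }t\in v}|f_t-p_t|\le w_vm+\sqrt{Pm}.$$

*Proof.* Fix a bin with endpoints $p^-\le p^+$, length $w'\le w_v/G$ and $m'\ge1$ requested samples.

*Stage sizes.* A rejection in stage $j$ multiplies $\det U$ by more than $1+2^{-j}\ge2^{2^{-j}}$. A filter therefore rejects at most $dL2^j$ samples, and a stage at most $dL^22^j$. So the number of samples entering stage $j$ satisfies

$$m_j\le\min\{m',\,2dL^22^j\}.$$

Put $\delta_j=\beta\sqrt{2^{1-j}}\ge1/T$. Summing the geometric series on either side of the crossover in this minimum gives

$$\sum_j\delta_jm_j\le14\beta L\sqrt{dm'}.\tag{1}$$

*A well-spread cell.* Fix $j$, and let $u$ separate the levels $p^--\delta_j$ and $p^++\delta_j$ as in Definition 1. Let $S_0$ be the input of stage $j$, and let $S_1\supseteq\dots\supseteq S_L$ be its cells. Since $1\le Q\le2^L$, some $l$ has $Q(S_{l-1})\le2Q(S_l)$. Put $S=S_l$.

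The matrix of filter $l$ always satisfies $U\preceq V_{S_{l-1}}$. Hence every $t\in S$ has

$$u_t^2\le2^{-j}Q(S_{l-1})\le2^{1-j}Q(S).$$

It follows that $Q(S)\le1+\sqrt{2^{1-j}Q(S)}\sum_S|u_t|$. Dividing by $\sqrt{Q(S)}\ge1$ and using Lemma 1 gives

$$\sum_S\big[(f_t-p_t)u_t-\delta_j|u_t|\big]\le\beta.\tag{2}$$

*Separability.* If $f_t$ is not strictly between the two levels, then $u_t$ has the sign of $f_t-p_t$, with $|u_t|\ge1$ and $|f_t-p_t|\ge\delta_j$. The summand in (2) is then at least $|f_t-p_t|-\delta_j$.

Otherwise $|f_t-p_t|\le w'+\delta_j$ and $|u_t|\le\chi$, so the summand is at least $-\chi(w'+2\delta_j)$.

In both cases the summand is at least $|f_t-p_t|-2\chi(w'+2\delta_j)$. Since $S_L\subseteq S$,

$$\sum_{S_L}|f_t-p_t|\le2\chi(w'+2\delta_j)m_j+\beta .$$

*Summation.* Every requested sample passes a whole chain, except for at most $\min\{m',dL^2\}\le L\sqrt{dm'}$ that are rejected in stage $0$. Sum over the stages, using (1) and $2\chi(H+1)w'\le w_v$. The bin contributes at most $w_vm'+58\chi\beta L\sqrt{dm'}$.

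Now sum over the $G\le3\chi H$ bins by Cauchy–Schwarz, and use $58^2\chi^2\beta^2L^2dG\le P$. ∎

**Lemma 3.** With probability at least $1-4Te^{-\ell}$, every child $v$ has at most $3P/w_v^2$ requests and satisfies

$$\sum_{t\in v}|f_t-c_v|\le13b.$$

*Proof.* Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Conditionally, $\mathbb Ee^{X_t}\le e^{2\bar X_t}$ and $\mathbb Ee^{-X_t}\le e^{-\bar X_t/2}$. So each of the inequalities

$$\sum X_t\le2\sum\bar X_t+\ell,\qquad\sum\bar X_t\le2\Big(\sum X_t+\ell\Big)$$

fails with probability at most $e^{-\ell}$.

Apply the first to the request indicators of $v$. Their means sum to at most $\rho_vb/w_v=P/w_v^2$, so $v$ has at most $3P/w_v^2$ requests. Lemma 2 then bounds the error on these samples by $5P/w_v$.

Apply the second to the request indicators multiplied by $|f_t-p_t|$. This gives $\rho_v\sum_{t\in v}|f_t-p_t|\le12P/w_v$, that is, $\sum_{t\in v}|f_t-p_t|\le12b$. Also $\sum_{t\in v}|p_t-c_v|\le b$. A union bound over at most $T$ children finishes the proof. ∎

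### B. Analysis of the Auditor

Define an auditor's *full tree* as the tree that would result if every node of depth less than $k$ ran its router and the epoch never ended. Couple the coins in the natural way. All ancestors of a running node also run, so during the epoch a running node behaves exactly as it does in the full tree.

**The full tree is independent of the auditor's marks.** Its input is determined by the fixed arrivals and costs, the classifier's state at the start of the epoch, and the outputs of earlier layers. Those layers use only their own coins, the variables $\nu_t$, and outcomes that they requested. Their requests are always served, so nothing in the present or later layers affects them.

Call the full tree *regular* if its root satisfies $\sum|f_t-c|\le13b_0$ and all its routers satisfy the conclusions of Lemma 3.

By construction, a child $v'$ of $v$ satisfies

$$w_v/R\le w_{v'}\le\max\{w_v,|c_{v'}-c_v|\}/R.\tag{3}$$

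Thus a node at depth $i\le k$ has $\varepsilon\le\Delta/R^i\le w_v\le1$. In particular $w_vb_i\ge\varepsilon^3T=JP$, as the routers require.

Also $k\le H/\log_2R$, so $\kappa^k\le R$. Together with $\Delta/(R\varepsilon)<R^k\le\Delta/\varepsilon$, this gives

$$K^k\le R\Delta/\varepsilon,\qquad K^kb_k\le R^2\varepsilon n.\tag{4}$$

**Lemma 4.** In a regular tree, every node has at most $K$ children.

*Proof.* Let $v$ have depth $i$ and $K_v$ children, and let $v(t)$ be the child receiving $t$. The node $v$ has at most $b_i/w_v$ samples. By (3),

$$\sum_{t\in v}w_{v(t)}\le\frac1R\sum_{t\in v}\big(w_v+|f_t-c_v|+|f_t-c_{v(t)}|\big)\le\frac{14b_i+13K_vb_{i+1}}R .$$

Each closed child contributes at least $b_{i+1}/2$ to the left side. So at most $28R+26K_v/R\le28R+K_v/2$ children are closed. At most one child per piece is open, and there are at most $2R(H+2)$ pieces. Hence $K_v\le56R+4R(H+2)=K$. ∎

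Call a returned sample *valid* if $s(c-f_t)\ge1/T$.

**Lemma 5.**

(a) If a node of depth $i$ is alarmed and its samples so far satisfy $\sum|f_t-c_v|\le13b_i$, then at most a fraction $1/(2M)$ of them are invalid.

(b) Outside an event of probability $ke^{-\ell}$, regularity implies that the auditor's samples in the epoch satisfy $\sum(s(c-f_t))_+\le3ZR^2\ell^2\varepsilon n$.

(c) $\mathbb E[(\text{number of requests})\cdot\mathbb 1\{\text{regular}\}]\le3k^2R^3\varepsilon T$.

*Proof.* (a) Put $g=s(c-c_v)$. Then $g\ge Zb_i/m_v\ge Zw_v\ge2/T$. An invalid sample has $|f_t-c_v|>g/2$. There are therefore at most $26b_i/g\le26m_v/Z=m_v/(2M)$ of them.

(b) Condition on a regular full tree. By Lemma 4, every node at depth $i<k$ is marked independently with probability $q_i$. Order these nodes by the first time that one of their children is alarmed. This order does not depend on the marks.

Let $N_i$ count the depth-$i$ nodes that have an alarmed child before the last slot of the epoch. None of them is marked, or the epoch would have ended earlier. If $q_i=1$, then $N_i=0$. Otherwise

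$$\Pr(N_i>\ell/q_i)\le(1-q_i)^{\ell/q_i}\le e^{-\ell}.$$

So, except with probability $ke^{-\ell}$, we have $N_ib_i\le\ell\varepsilon n$ for all $i$.

Consider the full tree just before the last slot. A depth-$i$ node that is not alarmed has total loss at most

$$m_v(s(c-c_v))_++13b_i\le(Z+13)b_i.$$

The root is never alarmed. Following a sample down from the root, we reach either a leaf that is not alarmed, or a node that is not alarmed but has an alarmed child. By (4), the total loss is at most

$$(Z+13)\Big(K^kb_k+\sum_iN_ib_i\Big)\le(Z+13)(R^2+k\ell)\varepsilon n .$$

The last slot adds at most $1\le\varepsilon n$. The claim follows because $k\le\ell$.

(c) Again condition on a regular full tree. Since $K\le R^2$, a node at depth $i$ runs with probability at most

$$\sum_{j=i}^{k-1}K^{j-i}q_j\le\frac{kb_i}{\varepsilon n}=\frac{k\Delta}{\varepsilon R^{2i}} .$$

There are at most $K^{i+1}$ nodes at depth $i+1$. Each accounts for at most $3PR^{2i+2}/\Delta^2$ requests, and only if its parent runs. Summing over $i<k$ and using (4), the expected number of requests is at most

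$$\frac{3k^2K^kPR^2}{\Delta\varepsilon}\le\frac{3k^2R^3P}{\varepsilon^2}\le3k^2R^3\varepsilon T.\qquad∎$$

### C. Analysis of the Classifier

Call a classifier *admissible* if its whole stream satisfies $\sum|f_t-c|\le13\Delta n$, where $n=\Delta T$.

**Lemma 6.** There is an event $\mathcal G$ of probability at least $1-1/T$ on which every admissible classifier has total loss at most $A\varepsilon n$. Moreover, each classifier satisfies

$$\mathbb E[(\text{number of requests})\cdot\mathbb 1\{\mathcal G,\ \text{admissible}\}]\le A\varepsilon T .$$

*Proof.* Let $\theta^*$ separate the levels $c-1/T$ and $c+1/T$. The ball of radius $1/2$ about $\theta^*$ lies in the initial ellipsoid. For a valid sample $x$ and any $\theta$ in this ball,

$$s\langle\theta,x\rangle\le-1/2<0\le s\langle\hat\theta,x\rangle.$$

So valid cuts preserve the ball.

A central cut multiplies the ellipsoid's volume by at most $e^{-1/(2(d+1))}$. The initial volume is $2^{d(B+2)}$ times that of the ball. Hence every completed run of $M$ cuts contains an invalid sample.

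Call a draw *unlucky* if it is invalid although the hypothesis of Lemma 5(a) holds. Given the past, a run contains an unlucky draw with probability at most $1/2$. The probability that $2\ell$ runs all contain one is at most $2^{-2\ell}\le e^{-\ell}$.

Let $\mathcal G$ exclude this event for every classifier, the exceptional event of Lemma 5(b) for every auditor, and that of Lemma 3 for every router of every full tree. A sample visits at most $3JH$ classifiers. So there are at most $3JHT$ nonempty epochs and $6JHT$ full trees, each with at most $HT$ routers. Enumerate these objects in order of creation and take a union bound. Since $J\le T$, the failure probability is at most $33JH^2T^3e^{-\ell}\le1/T$.

On $\mathcal G$, all full trees of an admissible classifier are regular, so every invalid draw is unlucky. The classifier therefore completes fewer than $2\ell$ runs and never stops auditing. It uses at most $2N$ auditors. Lemma 5(b) bounds its loss by $6NZR^2\ell^2\varepsilon n\le A\varepsilon n$. Lemma 5(c) bounds its expected requests by $6Nk^2R^3\varepsilon T\le A\varepsilon T$. ∎

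### D. Proof of Theorem 1

*Admissibility.* Suppose a unit sends a sample on with interval $I$. Its classifier at the left endpoint of $I$ output $+1$, and the one at the right endpoint output $-1$. Hence

$$\operatorname{dist}(f_a(x_t),I)=\text{the sum of these two classifiers' losses in slot }t.\tag{5}$$

Layer-0 classifiers are admissible because $\Delta=1$. Work on $\mathcal G$, and take a classifier with scale $\Delta$ whose parent unit has admissible classifiers. By (5) and Lemma 6,

$$\sum|f_t-c|\le\Delta n+2A\varepsilon(2n)\le5\Delta n .$$

By induction, all classifiers are admissible on $\mathcal G$.

*Number of units.* Let $n_r$ be the number of layer-$r$ units of one action. Each has at most two open successors, and at most $2^{r+1}$ units of layer $r+1$ close. Thus $n_{r+1}\le2n_r+2^{r+1}$, which gives $n_r\le(r+1)2^r$. Since $r^*+1\le H$,

$$\sum_{\text{classifiers}}\Delta\le3JH^2.\tag{6}$$

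*Regret in one slot.* Let $e_t$ be the total loss of all classifiers in slot $t$. By (5), an unfrozen estimate in layer $r$ has error at most $\Delta_r/2+e_t$.

An estimate frozen at the left endpoint $\alpha$ has error $(\alpha-f_t)_++(f_t-\alpha)_+\le e_t$. The first term is covered by (5), and the second is the loss of the classifier that caused the freeze. The right endpoint is symmetric.

If action $a$ is removed in layer $r$ and $\hat a$ has the smallest estimated value, then $\mu_{t,\hat a}\le\mu_{t,a}+2e_t$. So the minimum of $\mu_{t,\cdot}$ over the surviving set rises by at most $2e_t$ per layer. A sole survivor therefore has regret at most $2He_t$. Every member of $\mathcal A_r$ is within $2\Delta_r+2e_t$ of the minimum before that layer's removal, so it has regret at most $2\Delta_r+2He_t$.

The policy plays a sole survivor, a member of $\mathcal A_{r^*}$, or a member of $\mathcal A_r$ in response to a request in layer $r$. Since $\Delta_{r^*}<2A\varepsilon$, the realized regret is at most

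$$4A\varepsilon T+2H\sum_te_t+\sum_{\text{classifiers}}2\Delta\cdot(\text{number of requests}).$$

*Total regret.* Apply Lemma 6 and the bounds on $n_r$ behind (6). The complement of $\mathcal G$ contributes at most $2$, so

$$\mathrm{Reg}(T)\le(4+6JH^3+6JH^2)A\varepsilon T+2 .$$

Here $A=O(d^4B^2H^3R^3)$ and $\varepsilon T=O(J^{1/3}\chi d^{2/3}BH^{4/3}T^{2/3})$. Since $R=\exp(O(\sqrt{\log T\log\log T}))$, the stated bound follows.

*Running time.* A sample visits $O(JH)$ classifiers and at most $k\le H$ routers in each. A router evaluates $D$ at $O(H)$ points, and each evaluation involves at most $(H+1)L$ filters and cells. These are initialized when first used, and each takes $O(d^2)$ operations by rank-one updates. This totals $O(Jd^2LH^4)$ per sample. A cut takes $O(d^2)$ operations.

An auditor draws and propagates at most $2K^{k-1}\le2\Delta/\varepsilon$ marks. A classifier therefore draws at most $4N\Delta/\varepsilon\le\Delta/\varepsilon^2\le\Delta T$. By (6), this adds $O(JH^2)$ per sample, amortized. ∎

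### E. Proof of Theorem 2

Use the model of Proposition 1(b) with $d/2$ groups. Put $n=2T/d\ge8$ and $m=\lceil2n^{1/3}\rceil$, so that $m\le3n^{1/3}\le n$. Take confidence values $\phi_1<\dots<\phi_m$ with $\lceil\log_2m\rceil$ bits. For independent uniform signs $\sigma_{ij}$, define

$$\tau_j=\frac14+\frac{2j-1}{4m},\qquad g_i(\phi_j)=\tau_j+\frac{\sigma_{ij}}{4m}.$$

Each $g_i$ is non-decreasing and takes values in $[1/4,3/4]$.

Present each pair $(i,j)$ exactly $\lfloor n/m\rfloor$ times, with offloading cost $1-\tau_j$. This uses at least $T/2$ slots. Fill the rest with copies of these pairs, at most $\lfloor n/m\rfloor$ more of each. Accepting is optimal exactly when $\sigma_{ij}=+1$, and a wrong decision costs $1/(4m)$.

Flipping one sign changes the law of all the outcomes by a Kullback–Leibler divergence of at most

$$\frac{2n}m\cdot\frac{(1/2m)^2}{3/16}=\frac{8n}{3m^3}\le\frac13.$$

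By Pinsker's inequality, the total variation distance is below $1/2$. So each decision is wrong with probability at least $1/4$, averaged over the signs. Counting only the first $T/2$ slots, some choice of signs has regret at least $T/(32m)\ge d^{1/3}T^{2/3}/125$. ∎

### F. Proof of Proposition 1

If $\{f\le c\}$ or $\{f\ge c'\}$ is empty, take $u\equiv1$ or $u\equiv-1$, respectively. Assume from now on that both are nonempty.

(a) Let $v$ range over the integer vectors $2^q(z-z')$. Impose $\langle\theta,v\rangle\ge1$ when $\langle\theta_0,v\rangle>0$, and $\langle\theta,v\rangle=0$ when $\langle\theta_0,v\rangle=0$. A multiple of $\theta_0$ solves this finite system. By Cramer's rule, some solution has entries of size at most $(d2^{q+1})^d$.

The index $\zeta=2^q\langle\theta,z\rangle$ orders the points as $\theta_0$ does, and its distinct values differ by at least $1$. Let $\zeta^-$ be its maximum on $\{f\le c\}$ and $\zeta^+$ its minimum on $\{f\ge c'\}$. Take

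$$u=(2\zeta-\zeta^--\zeta^+)/(\zeta^+-\zeta^-).$$

(b) Apply (a) within each group and concatenate the coefficient vectors.

(c) Number the possible confidence values consecutively. Encode $\phi$ by the indicator vector $\psi(\phi)$ of the $O(q)$ dyadic intervals containing it. Any upper set of values is a disjoint union of $O(q)$ dyadic intervals. Its indicator function is therefore $\langle\eta,\psi(\phi)\rangle$ for some $\eta$ with $\|\eta\|^2=O(q)$.

There are $O(2^q)$ vectors $\eta$ and $\psi(\phi)$. By the Johnson–Lindenstrauss lemma, a linear map $\Pi$ into dimension $O(s^2q^3)$ preserves all their inner products to within $1/(4s)$. Let $x$ be the concatenation of $1$ and the vectors $\Pi\psi(\phi_i)$, rescaled by a fixed factor to lie in the unit ball. With $\eta_i$ representing $\{g_i\ge c'\}$, take

$$u=4\Big(\sum_i\langle\Pi\eta_i,\Pi\psi(\phi_i)\rangle-r+\tfrac12\Big).$$

Then $u\ge1$ when $f\ge c'$ and $u\le-1$ otherwise. Also $|u|\le4s$, and the coefficient norm is polynomial in $s$ and $q$.

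(d) Take $u=\langle\theta(c)+\theta(c'),x\rangle/\sigma$, whose coefficient norm is at most $2^B$. If $f\ge c'$, then $\langle\theta(c'),x\rangle\ge0$, so $u\ge1$. If $f\le c$, then $\langle\theta(c),x\rangle\le0$, so $u\le-1$. Otherwise $\langle\theta(c),x\rangle\ge0>\langle\theta(c'),x\rangle$, so $|u|\le\langle\theta(c)-\theta(c'),x\rangle/\sigma\le\chi$. ∎
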